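\documentclass[10pt]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Eh}{\widehat{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Global Convergence of the SEM Algorithm\\ from Every Initial Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that the stochastic EM (SEM) algorithm escapes from the bad solutions that trap the EM algorithm.
We fit exactly $K$ components to a mixture of $K$ well-separated Gaussians, and we restart a component at a random input point whenever it receives too few points.
First, we consider spherical Gaussians with unknown weights, means and variances in dimension greater than $2K$.
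From every initial solution, a single run recovers the true label of every point, in polynomial time and from polynomially many points.
Second, with a lower bound on the fitted variances, we obtain the same result for Gaussians with arbitrary covariances.
In this second setting the EM algorithm, with the same safeguards, can fail forever from all but an exponentially small fraction of its random initial solutions.
\end{abstract}

\section{Introduction}

Gaussian mixtures are usually fitted with the Expectation-Maximization (EM) algorithm \cite{dempster77}.
Its best known weakness is its dependence on the initial solution.
In a typical bad outcome, two fitted components share one cluster while a third has to cover two clusters.
Even for well-separated mixtures of $K$ Gaussians, a random start can lead to a bad solution with probability $1-e^{-\Omega(K)}$ \cite{jin16}.

The Stochastic EM (SEM) algorithm \cite{celeux85} was proposed in the hope of removing this dependence.
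It draws a label for each of the $N$ input points from its posterior distribution and fits each component to the points carrying its label.
Bl\"omer, Bujna and Kuntze \cite{bloemer14} asked what can be guaranteed for a single run.
They proved that for large $N$ one round of SEM is close to one round of EM, and in their experiments the two algorithms stayed close for 50 rounds.
This suggests that SEM inherits the traps of EM.
They also noted a technical nuisance: a component may receive too few points and must then be replaced.
In their experiments this almost never happened.

We show that this rare event governs the long run.
If two components share a cluster, then nothing holds the ratio of their weights in place.
The ratio performs a random walk with steps of order $N^{-1/2}$, and after about $N$ rounds one of the two components runs out of points.
Its replacement has a fair chance of landing in a cluster that needs it.
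In this way SEM leaves a bad solution in polynomial time, without any improbable jump.

\paragraph{Related Work}
The classical theory of SEM concerns the stationary distribution of its iterates \cite{ip94,nielsen00} and does not bound the time needed to leave a bad solution.
That SEM is less sensitive to its start and tends to empty superfluous components was observed empirically by its inventors, who already used a threshold on the component sizes \cite{celeux85,celeux96}.

For EM with the correct number of components, global convergence is known for two symmetric Gaussians \cite{xu16,daskalakis17}.
Balanov and Bendory \cite{balanov26} recently proved it for every $K$ on the line, with a known common variance and infinitely many samples.
They also showed that the required numbers of rounds and samples can be exponential in the squared separation.
For unknown, unequal variances in higher dimension, Kwon and Caramanis \cite{kwon20} prove convergence from a good initial solution.

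Other global results use surplus components and a random start.
Dasgupta and Schulman \cite{dasgupta07} remove the surplus by an explicit pruning step.
Zhou, Xu, Fazel and Du \cite{zhou25} analyze gradient EM with known variances and $n=\Omega(K\log K)$ components in dimension $D$, at separation of order $\sqrt{nD}$.
For a related algorithm the exponent of $D$ cannot be lowered \cite{zhang26}.
The structure of bad local maxima for known variances is described in \cite{chen24}.
Split-and-merge methods \cite{ueda00,hong22} search for such structures and repair them explicitly.

\paragraph{Our Contribution}
We prove that a single run of SEM with exactly $K$ components learns a well-separated mixture of $K$ spherical Gaussians from \emph{every} initial solution (Thm.~\ref{thm:main}).
All weights, means and variances are unknown, and the same sample is used in every round.
The number of points and the running time are polynomial, and they depend only polylogarithmically on the spread of the mixture.
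We are not aware of an earlier polynomial-time guarantee from arbitrary initial solutions for EM or SEM with $K\geq3$ components, even for known variances.

We then show that the sampling step matters.
With a lower bound on the fitted variances, the guarantee extends to arbitrary covariances (Thm.~\ref{thm:floor}).
On inputs covered by this extension, EM with the same lower bound and the same replacement rule never finds the clusters, except with probability $e^{-\Omega(K)}$ over its random start (Thm.~\ref{thm:em}).

\section{Stochastic EM Algorithm with Replacement}

In this section we define the algorithm, state the three theorems and prove the two that concern SEM.

\subsection{Spherical Gaussian Mixtures}

Let $K\geq2$.
The input $X\subset\R^D$ consists of $N$ independent draws from $\sum_{i=1}^K\pi_i\,\mathcal N(c_i,s_i^2I)$.
The \emph{cluster} $X_i$ is the set of points drawn from the $i$-th Gaussian.
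We write $\pi_{\min}$, $s_{\min}$, $s_{\max}$ for the extreme weights and standard deviations, and set
\[\textstyle \Delta=\min_{i\neq j}|c_i-c_j|,\qquad \Lambda=\max_{i,j}|c_i-c_j|.\]

A \emph{solution} $\theta$ consists of $K$ components $(w_k,\mu_k,\sigma_k)$ with $w_k,\sigma_k>0$.
Let $\varphi_k$ be the density of $\mathcal N(\mu_k,\sigma_k^2I)$, let $f=\sum_kw_k\varphi_k$, and let $\psi_k=w_k\varphi_k/f$ be the responsibilities.
These do not change when all weights are scaled, so we do not normalize the weights.
A component is fitted to a set $Y_k\subseteq X$ by
\begin{equation}\label{eq:update}
w_k=\frac{|Y_k|}{N},\qquad
\mu_k=\frac{\sum_{x\in Y_k}x}{|Y_k|},\qquad
\sigma_k^2=\max\Big\{\sigma_0^2,\ \frac{\sum_{x\in Y_k}|x-\mu_k|^2}{D\,|Y_k|}\Big\}.
\end{equation}
We call $\sigma_0\geq0$ the \emph{floor}.
For $\sigma_0=0$ this is the maximum-likelihood update.
The algorithm is shown in Fig.~\ref{fig:sem}.
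It has an integer threshold $\zeta$, and we write $\omega=\zeta/N$.

\begin{figure}[t]
\hrule\vspace{1ex}
\textbf{SEM}($X$, $\theta$, $\zeta$, $\sigma_0$)
\vspace{1ex}\hrule
\begin{algorithmic}[0]
\For{round $t=1,2,\ldots$}
  \State independently for each $x\in X$, draw a label $z_x$ with $\Pr(z_x=k)=\psi_k(x)$
  \For{$k=1,\ldots,K$}
    \State $Y_k\gets\{x\in X\mid z_x=k\}$
    \State \textbf{if} $|Y_k|<\zeta$ \textbf{then} $Y_k\gets$ the $\zeta$ points nearest to a uniformly random point of $X$
    \State fit component $k$ to $Y_k$ by \eqref{eq:update}
  \EndFor
\EndFor
\end{algorithmic}
\hrule
\caption{The SEM algorithm with replacement of small components.}\label{fig:sem}
\end{figure}

The corresponding EM algorithm counts every $x\in X$ with multiplicity $\psi_k(x)$ in \eqref{eq:update}.
If $\sum_x\psi_k(x)<\zeta$, it replaces component $k$ in the same way as SEM.

\subsection{Convergence from Every Initial Solution}

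We make three assumptions, in which $C$ is a sufficiently large absolute constant:
\begin{align}
&\omega\leq\pi_{\min}/(4K),\qquad D>2K,\qquad D\geq\ln(1/\omega),\tag{A1}\label{A1}\\
&N\geq\big(D\ln(N\Lambda/s_{\min})/\omega\big)^{C},\tag{A2}\label{A2}\\
&\Delta\geq C\,N^{C/D}\big(1/\pi_{\min}+\ln(\Lambda/s_{\min})\big)\sqrt{KD}\;s_{\max}.\tag{A3}\label{A3}
\end{align}
The factor $N^{C/D}$ is a constant once $D\geq\ln N$.
The first theorem is our main result.

\begin{theorem}[Global convergence]\label{thm:main}
Assume \eqref{A1}--\eqref{A3} and let $\sigma_0=0$.
Start SEM from any solution, which may depend on $X$.
With probability at least $1-1/N$,
\[\{Y_1,\ldots,Y_K\}=\{X_1,\ldots,X_K\}\]
holds in every round $t$ with $t^*\leq t\leq N^2$, where
\[t^*=800\,N\,(K+\ln N)\ln^2(1/\omega)/\pi_{\min}<N^2 .\]
\end{theorem}

Thus the run arrives at exactly the estimate that one would compute if the hidden labels were known.
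The second theorem shows that with a floor the clusters need not be spherical.

\begin{theorem}[Arbitrary covariances]\label{thm:floor}
Let $X$ be drawn from $\sum_{i=1}^K\pi_i\,\mathcal N(c_i,\Sigma_i)$, where all eigenvalues of all $\Sigma_i$ lie in $[0,s^2]$ and $s>0$.
Let $\sigma_0\geq2s\sqrt{2D+12\ln N}$, and assume \eqref{A1}--\eqref{A3} with $\sigma_0$ in place of $s_{\min}$ and $s_{\max}$.
Then the conclusion of Thm.~\ref{thm:main} holds for every initial solution.
\end{theorem}

Singular covariances are allowed here.
Hence the lower bounds on $D$ can always be met by appending zero coordinates to the input.

The third theorem concerns the \emph{random start} of \cite{dasgupta07}, which is also used in \cite{bloemer14}.
The means are independent uniform draws from $X$, the weights are $1/K$, and $\sigma_k^2=\max\{\sigma_0^2,\min_{l\neq k}|\mu_k-\mu_l|^2/(2D)\}$.

\begin{theorem}[Failure of EM]\label{thm:em}
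There is an absolute constant $C'$ with the following property.
For all $K\geq3$ and $N\geq K^{C'}$ there are a mixture of $K$ spherical Gaussians and parameters $\zeta,\sigma_0$ that satisfy the assumptions of Thm.~\ref{thm:floor}, such that the following holds with probability at least $1-1/N$ over $X$.
With probability at least $1-2(K+1)\,0.6^K$ over the random start, in every round of the EM algorithm with replacement some true mean has distance at least $\Delta/2$ from all fitted means.
\end{theorem}

\subsection{Remarks}

\paragraph{Limitations.}
At separation \eqref{A3} the clusters can also be found from pairwise distances.
As in \cite{jin16,zhou25}, the question is what the likelihood-based iteration does.
Our algorithm differs from the implementation in \cite{bloemer14} in three ways.
The fitted components are spherical, the threshold is a small fraction of $N$ and not $D+1$, and a new component takes its parameters from $\zeta$ neighbouring points.
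Thm.~\ref{thm:em} uses the floor, and we make no claim about EM with replacement when $\sigma_0=0$.
We have not tried to make $C$ small.

\paragraph{Running Time.}
A round takes $O(NKD)$ operations, so $t^*$ rounds take time nearly quadratic in $N$.
There is no conflict with the proximity bounds of \cite{bloemer14}.
These allow deviations of order $N^{-1/2}$ per round, which are invisible after 50 rounds but add up to a constant after $N$ rounds.

\subsection{Proof of the Convergence Theorems}

We first show that the run splits into independent subsystems.
One of them consists of the components that straddle several clusters.
It is unstable if it has at least as many components as clusters.
If it has fewer, then some other cluster holds two components, and the random walk of their weights removes one.
Until the proof of Thm.~\ref{thm:floor} we assume $\sigma_0=0$.

We scale the input so that $s_{\min}=1$ and put $P=D\ln(N\Lambda)/\omega$.
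We write $a\lesssim b$ if $a\leq P^cb$ for an absolute constant $c$ that does not depend on $C$.
By $\tO(b)$ we denote a quantity of norm $\lesssim b$.
By \eqref{A2}, every such factor $P^c$ is negligible compared with any fixed positive power of $N$.
An event holds \emph{with overwhelming probability} (w.o.p.) if its probability given the past is at least $1-N^{-9}$.
Over $N^2$ rounds the exceptions are negligible.

We use the inequalities of Hoeffding, Bernstein, Berry--Esseen and Vapnik--Chervonenkis, and the Chernoff bounds $\Pr(\chi^2_D\geq2D+3a)\leq e^{-a}$ and $\Pr(\chi^2_D\leq a^2D)\leq(a\sqrt e)^D$.
We also use the Poincar\'e inequality in the following form \cite{brascamp76}.
For a Gaussian with covariance at most $s^2I$, conditioned on a convex set, every smooth $h$ satisfies $\Var h\leq s^2\E|\nabla h|^2$.

With a large absolute constant $C_1$, define
\[R^2=2D+12\ln N,\quad M=C_1R\sqrt{1/\pi_{\min}+\ln\Lambda},\quad \sigma_*=e^{C_1R^2/D}\,M s_{\max}\sqrt{K/D}.\]
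If $C$ is large compared with $C_1$, then \eqref{A3} gives
\begin{equation}\label{eq:scales}
\Delta\geq4M\sigma_*\geq400Rs_{\max}\qquad\text{and}\qquad Rs_{\max}\leq e^{-C_1R^2/D}\sqrt D\,\sigma_*.
\end{equation}
Let $B_i$ be the ball of radius $Rs_i$ around $c_i$, and let $\gamma_i$ be the $i$-th Gaussian conditioned on $B_i$.

A family of functions on $B_i$ is \emph{tame} if it does not depend on $X$, its members are $\tO(1)$, and it has a $1/N$-net of size $e^{\tO(1)}$ in the supremum norm.
Every family below has $\tO(1)$ real parameters, whose ranges and Lipschitz constants are $e^{\tO(1)}$.
So only boundedness will need to be checked.

\begin{lemma}\label{lem:input}
With probability at least $1-N^{-2}$ the following hold for all $i$.
\begin{enumerate}
\item[(a)] $X_i\subset B_i$ and $|X_i|\geq\pi_{\min}N/2$.
\item[(b)] Every ball of radius $s_i\sqrt D/10$ contains fewer than $\zeta/4$ points of $X_i$.
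\item[(c)] For $\tO(1)$ tame families fixed in advance and all their members $G$, the average of $G$ over $X_i$ is $\int G\,d\gamma_i+\tO(N^{-1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
A point misses its ball with probability at most $N^{-4}$, and Hoeffding's inequality bounds $|X_i|$.
A ball as in (b) has Gaussian measure at most $(\sqrt e/10)^D\leq\omega/8$ by \eqref{A1}.
Balls have VC dimension $D+1$, so their empirical measures exceed this by at most $\tO(N^{-1/2})<\omega/8$.
Given (a), the points of $X_i$ are independent draws from $\gamma_i$.
Hence (c) follows from Hoeffding's inequality and a union bound over the nets.\qed
\end{proof}

From now on we fix an input with these properties.

\subsubsection{Decomposition of a Run.}
After the first round, the solution is always fitted to sets $Y_k$ of size at least $\zeta$ that have total size at most $2N$ and together miss fewer than $K\zeta$ points.
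We only consider such solutions.

Component $k$ is \emph{pure} if $Y_k$ lies in one cluster, and \emph{mixed} otherwise.
A cluster is \emph{covered} if it contains some $Y_k$.
Component $k$ is \emph{narrow} if $\sigma_k\leq\sigma_*$, and \emph{wide} otherwise.
A newly replaced component is pure, by \eqref{eq:scales} and $|X_i|\geq\zeta$.
Lemma~\ref{lem:input}(b) implies
\begin{equation}\label{eq:range}
\tfrac1{12}\leq\sigma_k\leq2\Lambda,\qquad\text{and}\qquad \tfrac1{12}s_i\leq\sigma_k\leq Rs_i/\sqrt D\quad\text{if }Y_k\subseteq X_i .
\end{equation}
In particular, pure components are narrow.
Let $y_k(x)=(x-\mu_k)/\sigma_k$.

\begin{lemma}\label{lem:isolation}
\begin{enumerate}
\item[(a)] On every $B_i$ we have $\psi_k\leq\exp(M^2/8-|y_k|^2/2)$. If $X_i$ is not covered, this remains true for responsibilities computed among the mixed components only.
\item[(b)] A narrow component has $\psi_k\leq N^{-12}$ on all balls $B_i$ but at most one. For a pure component the exception is its own ball.
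\item[(c)] A wide component has $\psi_k\leq N^{-12}$ on the ball of every covered cluster.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $1/\omega\leq e^D$, all components $k,l$ satisfy
\begin{equation}\label{eq:ratio}
\psi_k\leq\frac{w_k\varphi_k}{w_l\varphi_l}\leq e^D(\sigma_l/\sigma_k)^D\exp\big((|y_l|^2-|y_k|^2)/2\big).
\end{equation}

(a) Consider the pairs $(l,x)$ with $x\in Y_l$.
The values $|y_l(x)|^2$ sum to at most $2ND$, so at most $\pi_{\min}N/8$ of them exceed $16D/\pi_{\min}$.
At least $|X_i|-K\zeta\geq\pi_{\min}N/4$ pairs have $x\in X_i$.
Hence for some $l$, at least $\pi_{\min}N/(8K)\geq\zeta/2$ points of $X_i\cap Y_l$ have $|y_l|\leq4\sqrt{D/\pi_{\min}}$.
Lemma~\ref{lem:input}(b) now gives $\sigma_l\geq s_i\sqrt{\pi_{\min}}/40$.
Therefore
\begin{equation}\label{eq:served}
|y_l|\leq84R/\sqrt{\pi_{\min}}\qquad\text{on }B_i .
\end{equation}
Insert this and $\sigma_l/\sigma_k\leq24\Lambda$ into \eqref{eq:ratio}.
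If $X_i$ is not covered, then $l$ is mixed, because $Y_l$ meets $X_i$.

(b) The set $\{|y_k|\leq M\}$ is a ball of radius at most $\Delta/4$ around $\mu_k$, so it meets at most one $B_i$.
Outside this set, (a) gives $\psi_k\leq e^{-3M^2/8}\leq N^{-12}$.

(c) Let $Y_l\subseteq X_i$.
By \eqref{eq:scales} and \eqref{eq:range} we have $(\sigma_l/\sigma_k)^D\leq e^{-C_1R^2}$, and $|y_l|\leq24R$ on $B_i$.
So \eqref{eq:ratio} gives $\psi_k\leq e^{-R^2}\leq N^{-12}$.\qed
\end{proof}

Let $u$ be the number of clusters that are not covered, and $m$ the number of mixed components.
Suppose that $u\geq1$ and that all mixed components are wide.
By Lemma~\ref{lem:isolation}, up to an error of $N^{-10}$ in total variation, a round then consists of independent rounds of the following \emph{subsystems}.
\begin{itemize}
\item In the \emph{wide subsystem}, the points of the $u$ uncovered clusters choose among the $m$ wide components.
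\item In each \emph{pure subsystem}, the points of one covered cluster choose among the pure components of that cluster.
\end{itemize}
We study each subsystem running on its own.
It \emph{stops} when one of its components receives fewer than $\zeta$ points, or when a wide component becomes narrow.
Until then \eqref{eq:range} remains valid, and for the wide subsystem so do Lemma~\ref{lem:isolation}(a) and \eqref{eq:served}.

For a subsystem with point set $X'$, with $f$ and all sums over $k$ restricted to its components, define
\begin{align*}
\ell(\theta)&\textstyle=\frac1N\sum_{x\in X'}\ln f(x)-\sum_kw_k,\\
\KL(\theta',\theta)&\textstyle=\sum_k\big(w_k'\ln\frac{w_k'}{w_k}-w_k'+w_k+w_k'\KL(\varphi_k',\varphi_k)\big).
\end{align*}
The ascent property of EM survives the sampling step up to a small error.

\begin{lemma}\label{lem:ascent}
W.o.p., a round of a subsystem that starts at $\theta$ either stops it or yields a solution $\theta'$ with
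$\ell(\theta')-\ell(\theta)\geq\KL(\theta',\theta)-\tO(1/N)$.
\end{lemma}
\begin{proof}
For a fixed solution $\tilde\theta$, the ratio
\[\textstyle\prod_{x\in X'}\tilde w_{z_x}\tilde\varphi_{z_x}(x)\big/\big(w_{z_x}\varphi_{z_x}(x)\big)\]
has expectation $\prod_{x\in X'}\tilde f(x)/f(x)$.
By \eqref{eq:range}, the possible outcomes $\theta'$ have a net of size $e^{\tO(1)}$ that approximates all values $\ln(w'_k\varphi'_k(x))$ within $1/N$.
Apply Markov's inequality to each element of the net.
W.o.p.\ the ratio is then at most $e^{\tO(1)}\prod_x\tilde f(x)/f(x)$ simultaneously for all possible outcomes $\tilde\theta$, and in particular for $\tilde\theta=\theta'$.
The averages of $x$ and $|x|^2$ over $Y_k$ equal their expectations under $\varphi_k'$.
Hence for $\tilde\theta=\theta'$ the logarithm of the ratio is $N\sum_kw_k'\big(\ln(w_k'/w_k)+\KL(\varphi_k',\varphi_k)\big)$.
Rearranging gives the claim.\qed
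\end{proof}

\subsubsection{The Wide Subsystem.}
Let
\[T(y)=\big(y,\ (|y|^2-D)/\sqrt{2D}\big)\in\R^{D+1}.\]
Together with the constant $1$, the coordinates of $T$ are orthonormal under the standard Gaussian.
Fix a solution $\theta$ of the wide subsystem.
Let $S(x,k)\in\R^{m(D+2)}$ be the vector whose $k$-th block is $w_k^{-1/2}(1,T(y_k(x)))$ and whose other blocks vanish.
We describe another solution $\tilde\theta$ by either of the vectors $\vartheta$ and $\eta$ given by
\[\textstyle\tilde w_k\tilde\varphi_k(x)=w_k\varphi_k(x)\,e^{\vartheta\cdot S(x,k)},\qquad\eta=\sum_k\tilde w_k\int S(x,k)\tilde\varphi_k(x)\,dx .\]
Let $\eta_0$ belong to $\theta$ itself.
A round draws $z_x=k$ with probability proportional to $\psi_k(x)e^{\vartheta\cdot S(x,k)}$ and moves to $\eta'=\frac1N\sum_xS(x,z_x)$.

We have $\eta=\nabla\Gamma(\vartheta)$ for the convex function $\Gamma(\vartheta)=\sum_k\tilde w_k$, and $\KL$ is the Bregman divergence of the conjugate of $\Gamma$.
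Moreover $\nabla^2\Gamma(0)=I$, and the third derivatives of $\Gamma$ are $\tO(1)$ on a ball of radius $P^{-O(1)}$.
Let $\varepsilon=P^{-c}$ for a sufficiently large absolute constant $c$.
For $|\eta-\eta_0|\leq2\varepsilon$ the map $\eta\mapsto\vartheta$ then has Jacobian $I+\tO(\varepsilon)$, where the hidden exponent does not depend on $c$.

Define
\[\textstyle\eta^{EM}=\frac1N\sum_{x\in X'}\sum_k\psi_k(x)S(x,k),\qquad J=\frac1N\sum_{x\in X'}\Cov_{k\sim\psi(x)}S(x,k).\]
The matrix $J$ is the missing information of \cite{dempster77}.
It is both the Jacobian of the EM update at $\theta$ and $N$ times the covariance of the SEM update.

\begin{lemma}\label{lem:unstable}
If $m\geq u$ and $|\eta^{EM}-\eta_0|\leq2\varepsilon$, then $J$ has an eigenvalue $\lambda\geq3/2$.
\end{lemma}
\begin{proof}
Let $\nu=\sum_i(|X_i|/N)\gamma_i$, summed over the uncovered clusters.
For solutions that satisfy Lemma~\ref{lem:isolation}(a), the summands of $\eta^{EM}$ and $J$ form tame families.
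So we may replace both sums by integrals against $\nu$, at a cost of $\tO(N^{-1/2})$.

Let $a_k=\int\psi_k\,d\nu$, let $\nu_k=\psi_k\nu/a_k$, and let $\bar y_k$ be the mean of $y_k$ under $\nu_k$.
The hypothesis gives
\[a_k\geq0.99\,w_k,\qquad|\bar y_k|\leq0.01,\qquad\tr\Cov_{\nu_k}(y_k)\geq0.99\,D.\]
The true means lie in an affine space of dimension less than $K$.
By \eqref{eq:scales}, $y_k$ stays within distance $Rs_{\max}/\sigma_*\leq\sqrt D/10$ of the image of this space.
So the directions parallel to it carry variance at least $0.98D$, and there is a unit vector $e_k$ with $\Var_{\nu_k}(e_k\cdot y_k)\geq0.98D/K$.

For $\beta\in\R^m$ let $h_k=\beta_k\,e_k\cdot(y_k-\bar y_k)$ and $\bar h=\sum_k\psi_kh_k$.
Every $\beta$ satisfies $\int\bar h\,d\nu=0$.
Hence the $u$ linear equations $\int\bar h\,d\gamma_i=0$ have rank at most $u-1<m$.
Choose a solution with $\sum_ka_k\beta_k^2=1$, and put $V=\int\Var_{k\sim\psi}(h_k)\,d\nu$.
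Then
\begin{equation}\label{eq:total}
\textstyle V+\int\bar h^2\,d\nu=\sum_ka_k\beta_k^2\Var_{\nu_k}(e_k\cdot y_k)\geq0.98\,D/K .
\end{equation}

Next, $\nabla\bar h=\sum_k\psi_k\beta_ke_k/\sigma_k-\Cov_{k\sim\psi}(h_k,\,y_k/\sigma_k)$, and Lemma~\ref{lem:isolation}(a) gives $\sum_k\psi_k|y_k|^2\leq2M^2$.
The Poincar\'e inequality for each $\gamma_i$ and the Cauchy--Schwarz inequality yield
\[\int\bar h^2\,d\nu\leq s_{\max}^2\int|\nabla\bar h|^2\,d\nu\leq\frac{2s_{\max}^2}{\sigma_*^2}\,(1+2M^2V)\leq\frac{D}{100K}\,(1+V).\]
With \eqref{eq:total} this gives $V(K/D+0.01)\geq0.97$.
Since $D>2K$, we get $V\geq1.9$.
Finally, $h_k(x)=v\cdot S(x,k)$ for a vector $v$ with $|v|^2=\sum_kw_k\beta_k^2(1+(e_k\cdot\bar y_k)^2)\leq1.02$, and $v^TJv=V+\tO(N^{-1/2})$.\qed
\end{proof}

To exploit this instability we compare two coupled runs.
This idea comes from the analysis of perturbed gradient descent in \cite{jin17}.

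\begin{lemma}\label{lem:wide}
If $m\geq u\geq1$, then with probability at least $0.8$ the wide subsystem stops within $\tO(1)$ rounds.
\end{lemma}
\begin{proof}
Let $t_0=\lceil2\ln N\rceil$ and $U=\{\eta:|\eta-\eta_0|\leq\varepsilon\}$.
We first show that a run from $\theta$, continued without replacements, leaves $U$ within $t_0$ rounds with probability at least $1/5$.

On $U$ we have $|\vartheta\cdot S(x,k)|\lesssim\varepsilon(1+|y_k(x)|^2)$.
By Lemma~\ref{lem:isolation}(a), a label $k$ with $|y_k(x)|>M$ therefore has probability at most $N^{-12}$ throughout $U$.
We forbid these labels.
This changes a round by at most $N^{-10}$ in total variation, and it changes $\eta^{EM}$ and $J$ by $\tO(1/N)$.
Now $S=\tO(1)$.
Hence the expected update has Jacobian $J+\tO(\varepsilon)$ on $U$, and w.o.p.\ the actual update differs from it by $\tO(N^{-1/2})$.
If $|\eta^{EM}-\eta_0|>2\varepsilon$, then w.o.p.\ the first round leaves $U$.

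Otherwise, let $\lambda\geq3/2$ be the largest eigenvalue of the positive semidefinite matrix $J$, with unit eigenvector $v$.
Take two runs from $\theta$.
Their first rounds are independent.
In later rounds the two labels of each point are coupled maximally, independently for different points.
Let $d_t$ be the difference of their vectors $\eta$ after round $t$.
W.o.p.\ $d_1=\tO(N^{-1/2})$.
The variable $v\cdot d_1$ is a sum of independent centered terms of size $\tO(1/N)$, with total variance at least $2.9/N$.
By the Berry--Esseen inequality, $|v\cdot d_1|\geq N^{-1/2}$ with probability at least $1/2$.

While both runs are in $U$, the two labels of a point differ with probability $\tO(|d_t|)$.
By Bernstein's inequality, w.o.p.
\[|d_{t+1}-Jd_t|\lesssim\varepsilon|d_t|+\sqrt{|d_t|/N}+1/N .\]
We claim that $|d_t-J^{t-1}d_1|\leq\frac12\lambda^{t-1}N^{-1/2}$ for $t\leq t_0$.
If this holds up to round $t$, then the error above in each round $j\leq t$ is $\tO(\varepsilon+N^{-1/4})\lambda^{j-1}N^{-1/2}$.
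These errors contribute $\tO(t_0(\varepsilon+N^{-1/4}))\lambda^{t}N^{-1/2}$ to $d_{t+1}$.
The hidden exponents do not depend on $\varepsilon$, so the claim follows by induction.
If $|v\cdot d_1|\geq N^{-1/2}$, the claim gives $|d_{t_0}|\geq\frac12\lambda^{t_0-1}N^{-1/2}>2\varepsilon$.
Hence with probability at least $0.49$ one of the two runs leaves $U$.
They have the same law, so the original run does so with probability at least $1/5$.

A run that leaves $U$ within $t_0$ rounds makes a step of length at least $\varepsilon/t_0$ from a point of $U$.
Such a step has $\KL(\theta',\theta)\geq\varepsilon^2/(4t_0^2)$.
Now divide time into blocks of $t_0$ rounds, and apply the above to the first solution of each block.
Given the past, each block contains a stop or such a step with probability at least $1/5$.
But $\ell=\tO(1)$ by \eqref{eq:range} and \eqref{eq:served}.
So Lemma~\ref{lem:ascent} permits only $\tO(1)$ such steps in the first $N$ rounds before the stop.
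Markov's inequality for the number of blocks completes the proof.\qed
\end{proof}

\subsubsection{The Pure Subsystems.}
Consider a cluster of $n$ points with at least two pure components.
After one round their sets partition the cluster.
We rescale their weights to $w_k=|Y_k|/n\geq\omega$, and we write $\Eh$ for the average over the cluster.
The algorithm commutes with shifts and scalings, so we choose coordinates in which $\Eh T=0$.
By \eqref{eq:range}, the quantities $\mu_k$, $\sigma_k$ and $1/\sigma_k$ are then $\tO(1)$.

Let $\gamma$ be the standard Gaussian density.
For each family of functions $G$ used below we have $|G(x)|\lesssim(1+|x|)^8$ on $\R^D$, and therefore
\begin{equation}\label{eq:emp}
\Eh G=\E_\gamma G+\tO(N^{-1/2}).
\end{equation}
To see this, apply Lemma~\ref{lem:input}(c) with the change of coordinates as an additional parameter.
Removing the conditioning on $B_i$ costs $\tO(N^{-2})$.
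In the new coordinates the mean and variance of the true Gaussian are within $\tO(N^{-1/2})$ of those of $\gamma$, which costs another $\tO(N^{-1/2})$.

Write $\varphi_k/\gamma=\exp(\vartheta_k\cdot T-A(\vartheta_k))$, where $A$ is the normalizer, and let $\eta_k=\nabla A(\vartheta_k)$ be the mean of $T$ under $\varphi_k$.
Explicitly,
\[\vartheta_k=\Big(\frac{\mu_k}{\sigma_k^2},\ \sqrt{\frac D2}\,\frac{\sigma_k^2-1}{\sigma_k^2}\Big),\qquad
\eta_k=\Big(\mu_k,\ \frac{|\mu_k|^2+D(\sigma_k^2-1)}{\sqrt{2D}}\Big).\]
Let $\delta=\max_k|\eta_k|$.
These formulas and $\Eh T=0$ give
\begin{equation}\label{eq:basic}
\begin{gathered}
\textstyle\sum_kw_k\eta_k=0,\qquad\vartheta_k=\eta_k+\tO(\delta^2),\qquad A(\vartheta_k)=\tO(\delta^2),\\
|\psi_k-w_k|\lesssim\delta\,(1+|T|).
\end{gathered}
\end{equation}
Primes denote values after the next round.
We have
\begin{equation}\label{eq:step}
w_k'(\eta_k'-\eta_k)=r_k+\xi_k,\qquad r_k=\Eh[\psi_k(T-\eta_k)],
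\end{equation}
where the sampling noise $\xi_k$ has mean zero and is $\tO(N^{-1/2})$ w.o.p.

We first show that the components merge.
Let $L=\operatorname{diag}(1,\ldots,1,2)$ and $\cI=\E_\gamma|\nabla\ln(f/\gamma)|^2$.
For known variances, an identity like part (b) of the next lemma was used in \cite{xu24}.

\begin{lemma}\label{lem:stein}
\begin{enumerate}
\item[(a)] $|\E_\gamma[\psi_kT]|^4\lesssim\cI$ for every $k$.
\item[(b)] $\sum_k\eta_k^TLr_k=-\cI+\tO\big(\delta^2(\max_k|r_k|+N^{-1/2})+1/N\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $b_k=\nabla\ln(\varphi_k/\gamma)=\alpha_kx+\mu_k/\sigma_k^2$, where $\alpha_k=1-\sigma_k^{-2}$.
Put $\bar b=\sum_k\psi_kb_k$, $\bar\alpha=\sum_k\psi_k\alpha_k$ and $v=\sum_k\psi_k|b_k-\bar b|^2$.
Then $\cI=\E_\gamma|\bar b|^2$ and $\nabla\psi_k=\psi_k(b_k-\bar b)$, so that $\dv\bar b=D\bar\alpha+v$.
Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
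\E_\gamma v=\E_\gamma[x\cdot\bar b]-D\E_\gamma\bar\alpha .
\end{equation}
We also note that the operator $h\mapsto\dv\nabla h-x\cdot\nabla h$ maps $T$ to $-LT$.

(a) Let $\Pi$ be the projection onto the orthogonal complement of the means $\mu_k$.
Its rank is at least $D-K\geq3$, so $\E_\gamma|\Pi x|^{-2}\leq1$.
Since $\Pi\bar b=\bar\alpha\,\Pi x$, the Cauchy--Schwarz inequality gives $\E_\gamma|\bar\alpha|\leq\sqrt{\cI}$.
By \eqref{eq:stein}, $\E_\gamma v\leq2D\sqrt{\cI}$.
Integration by parts also gives $\E_\gamma[\psi_kLT]=\E_\gamma[(\nabla T)\nabla\psi_k]$.
As $|\nabla\psi_k|^2\leq v$, we get $|\E_\gamma[\psi_kT]|^2\lesssim\E_\gamma v\lesssim\sqrt{\cI}$.

(b) Let $q_k=|b_k|^2+\dv b_k-x\cdot b_k=|b_k|^2-\vartheta_k^TLT$.
Since $|\bar b|^2=\sum_k\psi_k|b_k|^2-v$, equation \eqref{eq:stein} says that $\cI=\E_\gamma\sum_k\psi_kq_k$.
The function $q_k$ is affine in $T$.
It has mean zero under $\varphi_k$, because $\varphi_kq_k=\dv(\varphi_kb_k)$.
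Hence
\[q_k=\kappa_k\cdot(T-\eta_k)\qquad\text{with}\qquad\kappa_k=-L\eta_k+\tO(\delta^2).\]
By \eqref{eq:basic} the first-order terms of $\sum_k\psi_kq_k$ cancel, and $|\sum_k\psi_kq_k|\lesssim\delta^2(1+|T|)^2$.
So \eqref{eq:emp} applies to $\sum_k\psi_kq_k/(\delta^2+1/N)$ and yields
\[\textstyle\sum_k\kappa_k\cdot r_k=\Eh\sum_k\psi_kq_k=\cI+\tO\big((\delta^2+1/N)N^{-1/2}\big).\]
Inserting the expansion of $\kappa_k$ proves (b).\qed
\end{proof}

\begin{lemma}\label{lem:merge}
With probability at least $1-1/N$, we have $\delta\lesssim N^{-1/4}$ after every round $t\in[N,N^2]$ that precedes the stop.
\end{lemma}
\begin{proof}
Consider a round without a stop, and let $g=\max_k(|w_k'-w_k|+|\eta_k'-\eta_k|)$.
The following estimates hold w.o.p.
By \eqref{eq:step}, $|r_k|\lesssim g+N^{-1/2}$.
By \eqref{eq:emp}, $w_k'\eta_k'=\E_\gamma[\psi_kT]+\tO(N^{-1/2})$.
So Lemma~\ref{lem:stein}(a) gives
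\begin{equation}\label{eq:delta}
\delta^4\lesssim\cI+g^2+1/N .
\end{equation}
Let $V=\sum_kw_k\eta_k^TL\eta_k$ and $Z=2\sum_k\eta_k^TL\xi_k$.
By \eqref{eq:step} and Lemma~\ref{lem:stein}(b),
\begin{align*}
V'-V&\textstyle=2\sum_k\eta_k^TLr_k+Z+\tO(\delta^2g+g^2)\\
&=-2\cI+Z+\tO\big(\delta^2(g+N^{-1/2})+g^2+1/N\big).
\end{align*}
By \eqref{eq:delta} and the inequality of arithmetic and geometric means, this is at most $-2a\delta^4+Z+\tO(g^2+1/N)$ for some $a=P^{-O(1)}$.

We have $g^2\lesssim\KL(\theta',\theta)$, so by Lemma~\ref{lem:ascent} the gain in likelihood pays for the term $g^2$.
More precisely, for a suitable absolute constant $c$ the function $W=V-P^c\Eh\ln(f/\gamma)$ satisfies
\begin{equation}\label{eq:W}
W'-W\leq-2a\delta^4+Z+\tO(1/N).
\end{equation}
Jensen's inequality gives $\Eh\ln(f/\gamma)\geq-\sum_kw_kA(\vartheta_k)$ and $\E_\gamma\ln(f/\gamma)\leq0$.
With \eqref{eq:emp} and \eqref{eq:basic} we obtain
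\begin{equation}\label{eq:Wdelta}
\omega\delta^2-\tO(N^{-1/2})\leq W\lesssim\delta^2 .
\end{equation}

Index all quantities by the round, and set $Z_j=\delta_j=0$ after the stop.
Given the past, $Z_j$ is a sum of $n$ independent centered terms of size $\tO(\delta_j/N)$.
By Hoeffding's lemma, the conditional expectation of $\exp(\sqrt NZ_j)$ is at most $\exp(\tO(\delta_j^2))$.
Markov's inequality and a union bound show that with probability at least $1-N^{-2}$, for all $s<t\leq N^2$,
\[\textstyle\sum_{s\leq j<t}Z_j\leq\tO(N^{-1/2})\big(1+\sum_{s\leq j<t}\delta_j^2\big)\leq\tO(N^{-1/2})+\sum_{s\leq j<t}\big(a\delta_j^4+\tO(1/N)\big).\]
Summing \eqref{eq:W}, we find $b=P^{O(1)}$ such that $|W|\leq b/4$ and, before the stop,
\[\textstyle W_t-W_s\leq b/\sqrt N+\sum_{s\leq j<t}(b/N-a\delta_j^4).\]
Let $t\geq N$.
If $a\delta_j^4>2b/N$ held for all $1\leq j<t$, then $W_t-W_1<-b/2$, which is impossible.
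So there is a last round $s<t$ with $a\delta_s^4\leq2b/N$.
Then $W_t\leq W_s+b/N+b/\sqrt N\lesssim N^{-1/2}$ by \eqref{eq:Wdelta}.
A second use of \eqref{eq:Wdelta} gives $\delta_t^2\lesssim N^{-1/2}$.\qed
\end{proof}

If the components were identical, their sizes would form a Wright--Fisher chain, which loses a type within $O(n)$ rounds \cite{ewens04}.
However, we only know that $\delta\lesssim N^{-1/4}$.
This allows a drift of $\tO(1/N)$ per round in the weights, which is large enough to hold the chain in place.
We remove this drift by a correction term.

\begin{lemma}\label{lem:pure}
With probability at least $0.8$, a pure subsystem with at least two components stops within $t_1=11N\ln^2(1/\omega)$ rounds.
\end{lemma}
\begin{proof}
Suppose that $\delta\lesssim N^{-1/4}$, and let $F(\vartheta)=\Eh[e^{\vartheta\cdot T-A(\vartheta)}\gamma/f]$.
Then $\E w_k'=w_kF(\vartheta_k)$ and $r_k=w_k\nabla F(\vartheta_k)$.
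By \eqref{eq:basic}, $f/\gamma=1+\tO(N^{-1/2})$ on the cluster.
The derivatives of $e^{\vartheta\cdot T-A(\vartheta)}$ at $\vartheta=0$ are polynomials in $x$ with mean zero under $\gamma$.
So by \eqref{eq:emp}, the derivatives of $F$ at $0$ of orders one to four are $\tO(N^{-1/2})$.
Those of order five are $\tO(1)$ for $|\vartheta|\lesssim N^{-1/4}$.
With $H=\nabla^2F(0)=\tO(N^{-1/2})$, Taylor's theorem gives
\begin{align*}
F(\vartheta_k)&=F(0)+\nabla F(0)\cdot\vartheta_k+\tfrac12\eta_k^TH\eta_k+\tO(N^{-5/4}),\\
\nabla F(\vartheta_k)&=\nabla F(0)+H\eta_k+\tO(1/N).
\end{align*}
Insert this into the identities $\sum_kw_k(\nabla F(\vartheta_k)+F(\vartheta_k)\eta_k)=\Eh T=0$ and $\sum_kw_kF(\vartheta_k)=1$.
Since $\sum_kw_k\eta_k=0$, they show that $\nabla F(0)=\tO(1/N)$ and $F(0)=1+\tO(1/N)$.

Let $\chi_k=w_k'/w_k-1$.
W.o.p.\ all $\chi_k$ and $\xi_k$ are $\tO(N^{-1/2})$.
On this event
\[\ln(w_k'/w_k)=\chi_k-\tfrac12\chi_k^2+\tO(N^{-3/2}),\qquad\eta_k'-\eta_k=H\eta_k+\xi_k/w_k+\tO(1/N).\]
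Here primes refer to the sampled sets before any replacement.
On the exceptional event we leave the quantities $Q_k$ defined below unchanged, which alters all expectations by $\tO(N^{-9})$.
We have $\psi_k=w_k+\tO(N^{-1/4})$ on the cluster and $\Eh|T|^2=D+1+\tO(N^{-1/2})$.
Hence, up to errors $\tO(N^{-5/4})$,
\begin{gather*}
\E\chi_k=F(0)-1+\tfrac12\eta_k^TH\eta_k,\qquad\E\chi_k^2=\frac{1-w_k}{nw_k},\\
\E[\chi_1\chi_2]=-\frac1n,\qquad\E\frac{|\xi_k|^2}{w_k^2}=(D+1)\frac{1-w_k}{nw_k}.
\end{gather*}

Define $Q_k=\ln w_k-\frac14|\eta_k|^2$.
In the expected change of $Q_k$ the two terms $\frac12\eta_k^TH\eta_k$ cancel.
With $p=(D+3)/4$ we obtain
\begin{equation}\label{eq:Q}
\E[Q_k'-Q_k]=F(0)-1-p\,\frac{1-w_k}{nw_k}+\tO(N^{-5/4}),
\end{equation}
and w.o.p.\ $Q_k'-Q_k=\chi_k+\tO(N^{-3/4})$.

Let $Q=Q_1-Q_2=\ln(w_1/w_2)+\tO(N^{-1/2})$.
By \eqref{eq:Q}, its expected change is $\frac pn(1/w_2-1/w_1)+\tO(N^{-5/4})$.
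The main term has the same sign as $\ln(w_1/w_2)$.
Therefore
\[\E[Q'^2-Q^2]\geq\E(\chi_1-\chi_2)^2-\tO(N^{-5/4})\geq\frac1n\Big(\frac1{w_1}+\frac1{w_2}\Big)-\tO(N^{-5/4})\geq\frac3N .\]
Up to and including the round of the stop we have $Q^2\leq(\ln(1/\omega)+1)^2\leq3\ln^2(1/\omega)$.
Start at round $N$, and wait until the subsystem stops, the bound of Lemma~\ref{lem:merge} fails, or the exceptional event occurs.
By optional stopping, the expected waiting time is at most $N\ln^2(1/\omega)$.
Markov's inequality and Lemma~\ref{lem:merge} give the claim.\qed
\end{proof}

We can now prove the two convergence theorems.

\begin{proof}[of Theorem~\ref{thm:main}]
W.o.p.\ a round draws no label whose responsibility is at most $N^{-12}$.
Consider such a round after the first.
By Lemma~\ref{lem:isolation}(b), every narrow component is pure afterwards, whether or not it is replaced.
By Lemma~\ref{lem:isolation}(c), all points of a covered cluster go to narrow components.
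One of these receives at least $|X_i|/K\geq\zeta$ of them, so the cluster stays covered.
Hence neither $m$ nor $u$ increases.

We claim that if $u\geq1$, then $m+u$ decreases within $t_1+1$ rounds with probability at least $\pi_{\min}/4$.
If some mixed component is narrow, this happens in the next round.
Otherwise the run splits into subsystems until the first of them stops.
If $m\geq u$, we apply Lemma~\ref{lem:wide}.
If $m<u$, then the $K-m$ pure components lie in only $K-u$ clusters, and we apply Lemma~\ref{lem:pure} to a cluster with at least two of them.
In both cases some subsystem stops within $t_1$ rounds with probability at least $3/4$.
If at the first stop a wide component becomes narrow, then $m$ has decreased one round later.
Otherwise a component is replaced.
The random point is drawn afresh, so it lies in an uncovered cluster with probability at least $\pi_{\min}/2$, and then $u$ decreases.
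This proves the claim.

Consider $\lceil64(K+\ln N)/\pi_{\min}\rceil$ consecutive periods of $t_1+1$ rounds.
Since $m+u\leq2K$, the Chernoff bound shows that $u=0$ at their end, except with probability $O(N^{-2})$.
Then each of the $K$ clusters has exactly one component, and this component is pure.
By Lemma~\ref{lem:isolation}(b), w.o.p.\ the next round assigns every cluster entirely to its component, and so does each later round.
This begins by round $t^*$.
All exceptional events up to round $N^2$, including that of Lemma~\ref{lem:input}, have total probability at most $1/N$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:floor}]
Scale so that $\sigma_0=1$, and put $s_i=1$ in all formulas above.
Let $B_i$ now be the ball of radius $1/2\geq Rs$ around $c_i$.
Parts (a) and (c) of Lemma~\ref{lem:input} and the Poincar\'e inequality remain true.
Part (b) was only used to bound variances from below, which the floor now does.
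Pure components have $\sigma_k=1$, so \eqref{eq:range} and Lemma~\ref{lem:isolation} hold.
The floor does not affect wide components, so Lemmas~\ref{lem:ascent}, \ref{lem:unstable} and \ref{lem:wide} hold for the wide subsystem.
It remains to prove Lemma~\ref{lem:pure}.

Center the cluster so that $\Eh x=0$.
Let $\varphi_\mu$ be the density of $\mathcal N(\mu,I)$, and define
\[F(\mu)=\Eh[\varphi_\mu/f],\qquad G(\mu)=\Eh[x\varphi_\mu/f]/F(\mu).\]
Then $\E w_k'=w_kF(\mu_k)$, and w.o.p.\ a round without a stop yields $\mu_k'=G(\mu_k)+\tO(N^{-1/2})$.
The Jacobian of $G$ is the covariance of a distribution on a ball of radius $1/2$, so its norm is at most $1/4$.
Hence from round $N$ on the means are within $\tO(N^{-1/2})$ of each other.
Since $\sum_kw_k\mu_k=0$, we get $\mu_k=\tO(N^{-1/2})$, and $f/\gamma=1+\tO(1/N)$ on the cluster.
With $\widehat\Sigma=\Eh[xx^T]$, Taylor's theorem gives, w.o.p.,
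\[F(\mu_k)=F(0)+\tfrac12\mu_k^T(\widehat\Sigma-I)\mu_k+\tO(N^{-3/2}),\qquad\mu_k'=\widehat\Sigma\mu_k+\xi_k/w_k+\tO(1/N).\]
Here $F(0)=1+\tO(1/N)$, and $\xi_k$ is centered with covariance $w_k(1-w_k)\widehat\Sigma/n+\tO(N^{-3/2})$.

This time we define $Q_k=\ln w_k-\frac12\mu_k^T(I+\widehat\Sigma)^{-1}\mu_k$.
Since $(\widehat\Sigma^2-I)(I+\widehat\Sigma)^{-1}=\widehat\Sigma-I$, the quadratic terms cancel again.
So \eqref{eq:Q} holds with $p=\frac12+\frac12\tr\big(\widehat\Sigma(I+\widehat\Sigma)^{-1}\big)>0$.
The rest of the proofs of Lemma~\ref{lem:pure} and Thm.~\ref{thm:main} is unchanged.\qed
\end{proof}

\section{Comparison with the EM Algorithm}

Without the sampling step, the weights of two components in one cluster can settle down for good.
We use this to prove Thm.~\ref{thm:em}.
As in \cite{jin16}, the input has two distant regions, and the random start puts the wrong number of components into them.

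\subsection{The Data Set}

Let $D=3K+\lceil\ln N\rceil$, $\zeta=\lfloor N/(8K^2)\rfloor$ and $\sigma_0=1$.
Let $e_1,\ldots,e_D$ be the standard basis.
The first Gaussian has weight $1/2$ and mean $c_1=N^3e_1$.
For $i=2,\ldots,K$, the $i$-th Gaussian has weight $1/(2K-2)$ and mean $c_i=Ne_i$.
All covariances are $s^2I$ with $s=1/(20R)$.
Then $\Delta=\sqrt2N$ and $\Lambda\leq2N^3$, and the assumptions of Thm.~\ref{thm:floor} hold for $N\geq K^{C'}$.
With probability at least $1-1/N$, every cluster has at least $\zeta$ points and lies within distance $1/20$ of its true mean, and $0.4N\leq|X_1|\leq0.6N$.
We fix such an input.

\subsection{The Run of the EM Algorithm}

\begin{proof}[of Theorem~\ref{thm:em}]
Call a component \emph{outer} if $|\mu_k-c_1|\leq0.1$ and $\sigma_k=1$.
Call it \emph{inner} if $|\mu_k|\leq2N$ and $\sigma_k\leq2N$.
With probability at least $1-2(K+1)\,0.6^K$, the random start has at least two means in $X_1$ and at least two outside $X_1$.
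Then every component is inner or outer, both kinds occur, and all weights lie in $[\omega,1]$.

These properties are preserved by every round.
Indeed, by \eqref{eq:ratio} an inner component has responsibility at most $e^{-N}$ on $X_1$, and an outer component has responsibility at most $e^{-N}$ outside $X_1$.
So a component that is not replaced keeps its kind.
A replacement is fitted within one cluster and is therefore inner or outer.
Each kind has total responsibility at least $0.39N>K\zeta$, so some component of each kind survives.

Let $F(\mu)=\frac1N\sum_{x\in X}\varphi_\mu(x)/f(x)$, and let $G(\mu)=\mu+\nabla\ln F(\mu)$.
An outer component has total responsibility $Nw_kF(\mu_k)$, and if it survives, it moves to $G(\mu_k)$.
The vector $G(\mu)$ and its Jacobian are the mean and the covariance of the distribution on $X$ proportional to $\varphi_\mu/f$.
For $|\mu-c_1|\leq0.1$, this distribution has mass at most $e^{-N/2}$ outside $X_1$.
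On this ball, therefore, $|\nabla\ln F|\leq0.2$ and $G$ is $\frac12$-Lipschitz.
Consequently the distance between two outer means, which is at most $0.2$, is halved in every round that both survive.
Over their whole common lifetime, the logarithm of their weight ratio changes by at most $0.2\cdot0.4<\ln1.1$.

Let components $1$ and $2$ be outer in the random start.
We show by induction that neither is ever replaced.
Every outer component was created with a weight no larger than that of component $1$ at the time, since the initial weights are equal and a replacement has weight $\omega$.
So in the current round its total responsibility is at most $1.1$ times that of component $1$.
Hence component $1$ has total responsibility at least $0.39N/(1.1K)>\zeta$, and it survives.
The same holds for component $2$.

Thus there are never more than $K-2$ inner components.
The $K-1$ open balls of radius $\Delta/2$ around $c_2,\ldots,c_K$ are disjoint, so one of them contains no fitted mean.\qed
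\end{proof}

On these inputs, EM needs $e^{\Omega(K)}$ random restarts in expectation, however long each run lasts.
By Thm.~\ref{thm:floor}, one run of SEM of polynomial length suffices.

\end{document}
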